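# A Short Finite-Sample Proof of Asymptotic Variance Convexity for Hybrid Metropolis-Hastings Graph Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A hybrid graph sampler either takes a Metropolis-Hastings step or, with probability $\alpha$, attempts a uniform random jump. Xu, Lee and Eun showed that, on a finite, connected, undirected, non-bipartite graph, the asymptotic variance of the sample mean of any nodal property is convex in $\alpha$. Their spectral proof and the shorter variational proof both begin by evaluating the asymptotic variance. In this paper, we show that this step is unnecessary. For a sampler started from the uniform distribution, the variance of an odd number of samples is already convex in $\alpha$, and the theorem follows by taking a limit. The argument consists of one binomial identity and one second derivative, which is a square. It uses no eigenvalues, matrix inverse or variational principle. We also show that finite-sample convexity can fail for every even sample size of at least four, but holds for all sample sizes when the crawling matrix is positive semidefinite.**

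## I. Introduction

Properties of a large network are commonly estimated from a sample of its nodes. Crawling with a random walk yields a node at every step, but successive nodes are correlated. Querying a random ID yields an independent node, but only when the ID is in use. Hybrid methods combine the two [1], [2]. Xu, Lee and Eun [3] modeled this combination as a Markov chain with jump probability $\alpha$. Their main result, Theorem 2 of [3], is that the asymptotic variance is convex in $\alpha$, so that tuning the sampler is a convex problem.

Two kinds of proof are available. The spectral proof in [3] first finds the eigenvalues and eigenvectors of the hybrid chain through a rank-one update theorem. It then inserts them into the spectral formula for the asymptotic variance [4] and differentiates twice, with the Perron-Frobenius theorem supplying the sign. The spectral formula needs its own derivation, an elementary version of which is given by Neal and Rosenthal [5].

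The shortest earlier proof that we know is variational. Specifically, Andrieu and Vihola [6, Theorem 17(b)] prove convexity along mixtures of any two kernels that are reversible for the same distribution, which includes the hybrid sampler. Following Caracciolo, Pelissetto and Sokal [7], they apply Bellman's variational formula to the inverse of a positive operator. A limit theorem from [8] links that inverse to the asymptotic variance. Both proofs therefore rest on a representation of the limit, and neither gives convexity for a finite sample. For finite samples, the authors of [3] prove an $O(1/t)$ approximation and expect convexity to persist when the sample size $t$ is large.

In this paper, we reverse the order of the argument. We show directly that the variance of $t$ stationary samples is convex whenever $t$ is odd. A limit of convex functions is convex, so the full theorem of [3] follows without any formula for the limit. The proof takes three displayed equations, and it establishes the stronger finite-sample statement along the way.

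The tools are classical. Our integral identity is a special case of the integral representation of complete homogeneous symmetric polynomials. That representation is a standard way to prove their positivity in even degree, a result often named after Hunter [9] and traced in [10] to Hardy, Littlewood and Pólya. Differentiating a variance with respect to transition probabilities goes back to Peskun [11]. The closest finite-sample work is that of Rudolf [12, Proposition 4 and Lemma 5], who starts from the exact spectral expression of Bassetti and Diaconis [13] and proves monotonicity in the eigenvalue. To our knowledge, convexity for odd sample sizes and the resulting proof have not appeared before.

## II. Preliminaries

We first fix the notation for the estimator and its variance, and then recall the crawling method.

### A. Mathematical Background

Let $\mathcal N=\{1,\ldots,n\}$, and let $\mathbf u$ be the uniform distribution on $\mathcal N$. We view functions $f,g:\mathcal N\to\mathbb R$ as column vectors and write

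$$
\langle f,g\rangle\triangleq\frac1n\sum_{i\in\mathcal N}f(i)g(i),\qquad \|f\|^2\triangleq\langle f,f\rangle .
$$

Let $\{X_t\}_{t\ge0}$ be a Markov chain on $\mathcal N$ with a symmetric transition matrix $\mathbf Q$, so that $\mathbf u$ is stationary. The mean $\mathbb E_{\mathbf u}(f)$ is estimated by $\hat\mu_t(f)\triangleq t^{-1}\sum_{i=1}^t f(X_i)$, whose asymptotic variance is

$$
v(f,\mathbf Q,\mathbf u)\triangleq\lim_{t\to\infty}t\cdot\mathrm{Var}(\hat\mu_t(f)). \tag{1}
$$

As in [3], this definition relies on a standard fact: for irreducible and aperiodic $\mathbf Q$, the limit exists, is finite, and is the same for every initial distribution. The Appendix verifies this for completeness.

### B. Metropolis-Hastings Random Walk

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a simple, connected, undirected, non-bipartite graph with degrees $d(i)$. The Metropolis-Hastings random walk (MHRW) with uniform target has

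$$
P(i,j)=\min\{1/d(i),\,1/d(j)\}\quad\text{for }(i,j)\in\mathcal E,
$$

and it stays at $i$ with the remaining probability. Its transition matrix $\mathbf P$ is symmetric, irreducible and aperiodic. We need no other property of the MHRW.

## III. Hybrid Sampling Model

In this section, we describe the sampler of [3] and record the algebraic property on which our proof depends.

### A. Model Description

Let $\beta\in(0,1]$ be the fraction of IDs in use. With probability $1-\alpha$, the sampler takes a step according to a symmetric transition matrix $\mathbf P$, such as that of the MHRW. Otherwise it queries a random ID, which sends it to a uniform node with probability $\beta$ and leaves it in place with probability $1-\beta$. With $\mathbf J\triangleq\mathbf 1\mathbf 1^T/n$, its transition matrix is

$$
\mathbf P_\alpha=(1-\alpha)\mathbf P+\alpha(1-\beta)\mathbf I+\alpha\beta\mathbf J,\qquad \alpha\in[0,1].
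$$

All entries of $\mathbf P_\alpha$ are positive for $\alpha>0$. Thus every $\mathbf P_\alpha$ is irreducible and aperiodic if $\mathbf P$ is.

### B. Algebraic Properties of Hybrid Sampler

We can write

$$
\mathbf P_\alpha=\mathbf P+\alpha\mathbf D,\qquad \mathbf D\triangleq(1-\beta)\mathbf I+\beta\mathbf J-\mathbf P. \tag{2}
$$

The rows and columns of $\mathbf P$ sum to one, so $\mathbf P\mathbf J=\mathbf J\mathbf P=\mathbf J$. Hence *$\mathbf P$ and $\mathbf D$ are commuting symmetric matrices*.

## IV. Variance of Estimator

We now prove the convexity theorem and compare the proof with the earlier ones. We then examine even sample sizes. Throughout, we write

$$
v_t(\alpha)\triangleq t\cdot\mathrm{Var}(\hat\mu_t(f))
$$

for the chain $\mathbf P_\alpha$ started from $\mathbf u$.

### A. Convexity of Variance of Estimator

**Theorem 1:** Let $\mathbf P$ be a symmetric transition matrix, $\beta\in(0,1]$, and $f:\mathcal N\to\mathbb R$.

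(a) For every odd $t$, $v_t(\alpha)$ is convex in $\alpha\in[0,1]$.

(b) If $\mathbf P$ is irreducible and aperiodic, in particular if it is the MHRW on $\mathcal G$, then $v(f,\mathbf P_\alpha,\mathbf u)$ is convex in $\alpha\in[0,1]$.

*Proof:* By subtracting a constant, we may assume $\mathbb E_{\mathbf u}(f)=0$. Two samples $k$ steps apart then have covariance $\langle f,\mathbf P_\alpha^kf\rangle$.

For $s\in[0,1]$, let $\mathbf L\triangleq(1-s)\mathbf I+s\mathbf P_\alpha$. The binomial theorem and the beta integral $\int_0^1s^k(1-s)^{t-k}ds=k!\,(t-k)!/(t+1)!$ give, for every $t\ge1$,

$$
\int_0^1(1-s)\,\mathbf L^{t-1}\,ds
=\sum_{k=0}^{t-1}\binom{t-1}{k}\frac{k!\,(t-k)!}{(t+1)!}\,\mathbf P_\alpha^k
=\sum_{k=0}^{t-1}\frac{t-k}{t(t+1)}\,\mathbf P_\alpha^k. \tag{3}
$$

Expanding the variance of a sum and applying (3), we obtain

$$
v_t(\alpha)+\|f\|^2
=\frac2t\sum_{k=0}^{t-1}(t-k)\langle f,\mathbf P_\alpha^kf\rangle
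=2(t+1)\int_0^1(1-s)\,\langle f,\mathbf L^{t-1}f\rangle\,ds. \tag{4}
$$

The function $v_1$ is constant, so let $t=2m+1$ with $m\ge1$. By (2), $\partial\mathbf L/\partial\alpha=s\mathbf D$. Since $\mathbf L$ and $\mathbf D$ are symmetric and commute,

$$
\frac{\partial^2}{\partial\alpha^2}\langle f,\mathbf L^{2m}f\rangle
=2m(2m-1)\,s^2\,\|\mathbf L^{m-1}\mathbf Df\|^2\ \ge\ 0. \tag{5}
$$

The integrand in (4) is therefore convex in $\alpha$, which proves (a). By (1), $v(f,\mathbf P_\alpha,\mathbf u)$ is the pointwise limit of the convex functions $v_{2m+1}(\alpha)$, which proves (b). ■

Part (b) is Theorem 2 of [3], for every nodal property, every $\beta\in(0,1]$ and the whole interval $[0,1]$. In words, (4) replaces a sum of covariances at many lags by an average over lazy versions $\mathbf L$ of the sampler at the single lag $t-1$. By (5), a covariance at an even lag is convex.

### B. Discussion on Two Earlier Proofs

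Every proof starts from definition (1) and the expansion of the variance of a sum. Table I lists what each one needs beyond that.

**TABLE I. Ingredients of the three proofs**

| | Spectral [3] | Variational [6] | Theorem 1 |
|---|---|---|---|
| Formula for the limit | Eigenvalue expansion | Resolvent formula | None |
| Linear algebra | Spectral theorem, spectrum of $\mathbf P_\alpha$ | Operator inverse, Bellman's formula | Binomial theorem for commuting matrices |
| Positivity input | Perron-Frobenius theorem | Positivity of the Dirichlet form | $\lVert g\rVert^2\ge0$ |
| Remaining steps | Second derivative | Supremum of affine functions, limit | Beta integral, second derivative, limit |

The earlier arguments finish quickly once their first three rows are granted. The saving here is that those results are never needed, as (3)–(5) are identities between polynomials. Irreducibility and aperiodicity serve only to make (1) well defined.

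The variational proof retains one advantage outside the hybrid model. It covers mixtures of reversible kernels that do not commute, whereas (5) uses commutativity.

Although we do not use the spectrum of $\mathbf P_\alpha$, which is the subject of Theorem 1 of [3], it too can be read off directly. We have $\mathbf P_\alpha\mathbf 1=\mathbf 1$. If $\mathbf Pg=\lambda g$ and $\langle g,\mathbf 1\rangle=0$, then $\mathbf Jg=0$, and so $\mathbf P_\alpha g=[(1-\alpha)\lambda+\alpha(1-\beta)]g$.

### C. Estimation with an Even Number of Samples

We next ask whether the parity condition in Theorem 1(a) can be dropped. Nothing in this subsection is needed for Theorem 1.

We again take $\mathbb E_{\mathbf u}(f)=0$. By (4), $v_2$ is affine, and for every $t\ge3$,

$$
v_t''(\alpha)=c_t\int_0^1s^2(1-s)\,\langle\mathbf Df,\mathbf L^{t-3}\mathbf Df\rangle\,ds, \tag{6}
$$

where $c_t\triangleq2(t+1)(t-1)(t-2)>0$.

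**Proposition 1:** If the symmetric transition matrix $\mathbf P$ is positive semidefinite, then $v_t(\alpha)$ is convex in $\alpha\in[0,1]$ for every $t\ge1$, every $\beta\in(0,1]$ and every $f$.

*Proof:* Only $t=2j+4$ with $j\ge0$ remains. The matrix $\mathbf L$ is a nonnegative combination of $\mathbf I$, $\mathbf J$ and $\mathbf P$, so it is positive semidefinite. The scalar product in (6) equals $\langle g,\mathbf Lg\rangle\ge0$, where $g=\mathbf L^j\mathbf Df$. ■

Without such an assumption, the parity condition is sharp.

**Proposition 2:** For every even $t\ge4$ and every $\beta\in(0,1]$, there are a connected non-bipartite graph and a function $f$ such that $v_t''(0)<0$ when $\mathbf P$ is the MHRW.

*Proof:* Take the cycle with $n=2r+1$ nodes, on which the MHRW moves to each neighbor with probability $1/2$. The nonzero function $f(j)=\cos(2\pi rj/n)$ has mean zero, and $\mathbf Pf=\lambda f$ with $\lambda=-\cos(\pi/n)<0$. Thus $\mathbf Df=(1-\beta-\lambda)f\ne0$, and (6) becomes

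$$
v_t''(0)=c_t\|\mathbf Df\|^2H(\lambda),\qquad
H(x)\triangleq\int_0^1s^2(1-s)(1-s+sx)^{t-3}\,ds. \tag{7}
$$

Since $t-3$ is odd, averaging the integral for $H(-1)$ with its image under $s\mapsto1-s$ gives

$$
H(-1)=-\frac12\int_0^1s(1-s)(1-2s)^{t-2}\,ds<0.
$$

The function $H$ is continuous, and $\lambda\to-1$ as $n\to\infty$. Hence $H(\lambda)<0$ for all sufficiently large odd $n$. ■

## V. Numerical Example

The effect of parity is already visible on the cycle with five nodes. Take $f(j)=\cos(4\pi j/5)$, so that $\lambda=-\cos(\pi/5)\approx-0.809$. Table II evaluates (7) exactly. The variance of four samples is not convex in $\alpha$, while those of three and five samples are convex by Theorem 1(a).

**TABLE II. The ratio $v_t''(0)/\|\mathbf Df\|^2$ on the five-cycle**

| $t$ | Exact expression | Value |
|---|---|---|
| 3 | $4/3$ | $1.333$ |
| 4 | $2+3\lambda$ | $-0.427$ |
| 5 | $\tfrac{12}{5}[\lambda^2+(1+\lambda)^2]$ | $1.658$ |

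## VI. Conclusion

We have given a direct proof of the convexity theorem of Xu, Lee and Eun for hybrid Metropolis-Hastings sampling. With a uniform start and an odd number of samples, the second derivative of the variance in the jump probability is an integral of squares, and convexity passes to the limit. The same identity gives convexity for every sample size when the symmetric crawling matrix is positive semidefinite. It also yields an MHRW counterexample for each even sample size of at least four.

## Appendix

### A. Proof that (1) Is Well Defined

This argument is standard and does not involve convexity. Let $\mathbf Q$ be irreducible and aperiodic with stationary distribution $\mathbf u$. The convergence theorem for finite chains [14, Theorem 4.9] provides $C<\infty$ and $\rho\in(0,1)$ such that $|Q^k(x,y)-1/n|\le C\rho^k$ for all $x$, $y$ and $k$.

Assume $\mathbb E_{\mathbf u}(f)=0$, so that $\max_x|(\mathbf Q^kf)(x)|=O(\rho^k)$. For any initial distribution, we then have $\mathbb E\{f(X_i)\}=O(\rho^i)$ and

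$$
\mathbb E\{f(X_i)f(X_{i+k})\}
=\sum_{x\in\mathcal N}\mathbb P\{X_i=x\}\,f(x)\,(\mathbf Q^kf)(x)
=\langle f,\mathbf Q^kf\rangle+O(\rho^{i+k}).
$$

These error terms are summable over $i\ge1$ and $k\ge0$. Therefore

$$
t\cdot\mathrm{Var}(\hat\mu_t(f))
=\|f\|^2+2\sum_{k=1}^{t-1}\Big(1-\frac kt\Big)\langle f,\mathbf Q^kf\rangle+O(1/t).
$$

Since $\langle f,\mathbf Q^kf\rangle=O(\rho^k)$, dominated convergence shows that the right side has a finite limit, which does not depend on the initial distribution. ■
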